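# False local minimizers in a Stokes free boundary problem: the coupled complex boundary method versus Dirichlet tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two costs for the Stokes free boundary problem without surface tension are compared: the Dirichlet tracking cost and the coupled complex boundary cost of Rabago and Notsu. A local minimizer is called false if its cost is positive. In three dimensions, for $C^2$ forces and Lipschitz domains, Dirichlet tracking has no false local minimizers at any viscosity. This fails in the plane, and it fails for the coupled complex boundary cost in three dimensions. Below an explicit viscosity, depending on the ratio of the radii and their scale, a spherical shell is a strict false local minimizer of the latter cost for a suitable smooth force, although exact solutions exist. For sufficiently small cores this threshold is sharp: above it, no data make the shell a false local minimizer. Likewise, a given domain with $C^{2,1}$ free boundary cannot be a false local minimizer once the viscosity exceeds a constant depending only on that domain.

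## 1 Introduction

The outer surface of a viscous layer held around a solid body can be computed by minimizing a cost that vanishes exactly at the right shapes. A descent method can only be expected to reach a local minimizer. We ask whether such a minimizer must be a solution.

*Main problem.* Let $A\subset\mathbb R^d$ be a fixed body with boundary $\Gamma$. One seeks $B\supset\overline A$, with boundary $\Sigma$, and a flow in $\Omega=B\setminus\overline A$ such that
$$
-\alpha\Delta u+\nabla p=f,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma,\qquad \sigma(u,p)n=0,\quad u\cdot n=0\ \text{ on }\Sigma. \tag{1}
$$
Here $\alpha=Re^{-1}>0$ and $\sigma(u,p)=\alpha Du-pI$, as in [1].

*Known approaches.* Dirichlet tracking imposes $\sigma n=0$ and minimizes the $L^2(\Sigma)$ norm of $u\cdot n$ [2]. The coupled complex boundary method (CCBM) of [3, 4] was adapted to (1) by Rabago and Notsu [1]. It imposes $\sigma n+i(u\cdot n)n=0$ and minimizes the imaginary part of the state.

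Rabago and Notsu compute the shape gradient and show that solutions of (1) are stationary. They note that other stationary shapes may exist, and they leave the shape Hessian for future work. On a fine three-dimensional mesh they observe dents with Dirichlet tracking but not with CCBM.

The closest second-order analyses known to me concern Bernoulli and inverse obstacle problems [4, 5, 6, 7]. They examine the coercivity of the Hessian at an exact solution. I know of no earlier result on local minimizers of positive cost for (1).

*New strategy.* Both costs involve the surface integral of $(u\cdot n)^2$, directly or through the state equation. Away from solutions, this term controls the second variation along fine wrinkles and yields a pointwise Legendre condition. The wrinkling test is classical in the calculus of variations [8], and the effect of wrinkles on $u\cdot n$ is familiar from the rugosity effect [9]. The examples use an adjoint-weighted residual identity of the kind found in [10].

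*Contributions.* Under the assumptions of Section 2, we prove the following.

- In three dimensions, Dirichlet tracking has no false local minimizers (Theorem 2.2). In the plane it can have them (Proposition 2.5).
- For CCBM in three dimensions, a given $C^{2,1}$ shape is never a false local minimizer at large viscosity (Theorem 2.3).
- Below an explicit viscosity, a spherical shell is a strict false local minimizer of the CCBM cost for a suitable force. The threshold is sharp for small cores (Theorem 2.4).

Thus the necessary optimality condition of [1] does not become sufficient even when the cost grows quadratically around the shape. This already happens for the core and the viscosity used in [1].

Section 2 states the results. Section 3 derives the Legendre condition and its consequences, and Section 4 constructs the examples. Section 5 lists what remains open. The appendices contain auxiliary proofs and explicit computations.

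## 2 The costs in shape optimization settings

### 2.1 State and adjoint problems

Throughout, $A$ and $B$ are bounded Lipschitz domains and $\Omega$ is connected. The data $f\in C^2(\mathbb R^d)^d$ and $g\in H^{1/2}(\Gamma)^d$ are real. We take $d=3$ unless stated otherwise.

**Notations.** Products are bilinear, without complex conjugation. Subscripts $r,i$ denote real and imaginary parts, and subscripts $n,\tau$ denote normal and tangential parts on $\Sigma$. For example, $u_{rn}=\Re u\cdot n$. An unmarked norm is the $L^2$ norm.

Let $V$ be the space of complex $H^1$ fields vanishing on $\Gamma$, and let $\mathcal X=V\times L^2(\Omega)$. For $Z=(u,p)$ and $\Phi=(\varphi,\mu)$ put
$$
\mathcal B_0(Z,\Phi)=\int_\Omega\big(\alpha\nabla u:\nabla\varphi-p\,\nabla\cdot\varphi-\mu\,\nabla\cdot u\big),\qquad
\mathsf b(u,\varphi)=\int_\Sigma u_n\varphi_n,\qquad \mathcal B=\mathcal B_0+i\mathsf b .
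$$
Both $\mathcal B_0$ and $\mathcal B$ define isomorphisms $\mathcal X\to\mathcal X'$. This follows from coercivity of the velocity part and surjectivity of $\nabla\cdot:V\to L^2$ [1, 11].

The states $Z_N=(u_N,p_N)$ and $Z=(u,p)$ have velocity $g$ on $\Gamma$ and satisfy
$$
\mathcal B_0(Z_N,\Phi)=\mathcal B(Z,\Phi)=\int_\Omega f\cdot\varphi\qquad(\Phi\in\mathcal X).
$$
The two costs are
$$
J_D(\Omega)=\tfrac12\int_\Sigma(u_N\cdot n)^2,\qquad J(\Omega)=\tfrac12\int_\Omega\big(|u_i|^2+p_i^2\big).
$$
Each vanishes exactly when $\Omega$ solves (1). The adjoint $W=(z,q)\in\mathcal X$, the complex conjugate of the one in [1], is defined by
$$
\mathcal B(W,\Phi)=\int_\Omega Z_i\cdot\Phi\qquad(\Phi\in\mathcal X). \tag{2}
$$
Taking imaginary parts gives
$$
\mathcal B_0(Z_i,\Phi)=-\mathsf b(u_r,\varphi),\qquad \mathcal B_0(W_i,\Phi)=-\mathsf b(z_r,\varphi). \tag{3}
$$
In particular, $u_{rn}$ determines both $Z_i$ and $W$.

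### 2.2 Main results

**Definition 2.1.** A domain $\Omega$ is a *local minimizer* of a cost $\mathcal J$ if, for each $\theta\in C_c^\infty(\mathbb R^d\setminus\overline A)^d$, the function $t\mapsto\mathcal J((id+t\theta)\Omega)$ has a local minimum at $0$. It is *false* if $\mathcal J(\Omega)>0$. We write $d^2\mathcal J[\theta]$ for the second derivative of this function at $0$.

Local minimality in any of the usual topologies implies this property.

**Theorem 2.2.** *Let $d=3$ and $J_D(\Omega)>0$. There are smooth fields $\theta_j$, whose deformations preserve $|\Omega|$, such that*
$$
\|\theta_j\|_{H^1}\to0,\qquad \lim_{j\to\infty}d^2J_D[\theta_j]<0 .
$$
*Hence $J_D$ has no false local minimizers, with or without a volume constraint.*

**Theorem 2.3.** *Let $d=3$ and let $\Sigma$ be of class $C^{2,1}$. There is $\alpha_0$, depending only on $\Omega$, such that for $\alpha>\alpha_0$ no data make $\Omega$ a false local minimizer of $J$.*

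Let $S$ be the unit sphere. For $0<a<1$ and small $h\in W^{1,\infty}(S)$ put
$$
\Omega_h=\{r\omega:\ \omega\in S,\ a<r<1+h(\omega)\},\qquad
\alpha_*(a)=\frac{(1-a)^3\,(16+21a+15a^2+8a^3)}{18a\,(4+a^5)} .
$$

**Theorem 2.4.** *Let $d=3$.*

*(i) Let $0<a<1$, $0<\alpha<\alpha_*(a)$, $0<\delta<1-a$ and $g=0$. There is a smooth force $f$, equal to $-10x$ wherever $\big||x|-1\big|\ge\delta$, and there are $c,\varepsilon>0$, such that*
$$
J(\Omega_0)>0,\qquad J(\Omega_h)\ge J(\Omega_0)+c\|h\|_{H^1(S)}^2\quad\text{whenever }\|h\|_{W^{1,\infty}}\le\varepsilon .
$$
*For the same data, every concentric shell with outer radius in $(a,1-\delta]$ solves (1).*

*(ii) There is $a_0>0$ such that, if $a\le a_0$ and $\alpha>\alpha_*(a)$, no data make $\Omega_0$ a false local minimizer of $J$.*

By scaling, the threshold for a shell with radii $a<R$ is $R\,\alpha_*(a/R)$. The experiments in [1] use $a=0.4$, $\alpha=0.01$ and $f=-10x$. Since $\alpha_*(0.4)>0.2$, part (i) applies to that core and viscosity, with the force changed only in an arbitrarily thin layer.

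**Proposition 2.5.** *Let $d=2$. For every $a\in(0,1)$ and every $\alpha>0$, the conclusion of Theorem 2.4(i) holds with $J_D$ in place of $J$.*

## 3 Computation of the second variation

### 3.1 A Legendre condition

For vectors $\xi$ tangent to $\Sigma$ define
$$
Q_D(\xi)=(u_N\cdot\xi)^2-\tfrac12(u_N\cdot n)^2|\xi|^2,\qquad
Q(\xi)=\Re\big[u_nz_n|\xi|^2-2(u\cdot\xi)(z\cdot\xi)\big].
$$

**Proposition 3.1.** *Let $(\mathcal J,\mathcal Q)$ be $(J_D,Q_D)$ or $(J,Q)$. Suppose that $\mathcal Q$ fails to be positive semidefinite on a subset of $\Sigma$ of positive measure. Then there are smooth fields $\theta_j$, whose deformations preserve $|\Omega|$, with $\|\theta_j\|_{H^1}\to0$ and $\lim d^2\mathcal J[\theta_j]<0$.*

*Proof.* *Step 1: the wrinkles.* In a coordinate cylinder disjoint from $\overline A$, write $\Omega=\{x_3<\phi(x')\}$ with $\phi$ Lipschitz, and put $N_0=(-\nabla\phi,1)$. For $e\in\mathbb R^2$ let $\xi_e$ be the tangential part of $(e,0)/|N_0|$. The linear map $e\mapsto\xi_e$ is onto the tangent plane.

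Using a countable dense set of directions and a Lebesgue point, choose the cylinder, a unit vector $e$ and a smooth compactly supported function $\chi(x')$ so that
$$
I:=\int_\Sigma\chi^2\mathcal Q(\xi_e)<0 .
$$
Put $\eta_j=j^{-2}\,e\cdot\nabla\big(\chi\sin(je\cdot x')\big)$. Then
$$
\int\eta_j=0,\qquad \eta_j=O(1/j),\qquad \nabla\eta_j=-\chi\, e\sin(je\cdot x')+O(1/j).
$$
Let $\beta_j$ be a smooth cutoff equal to $1$ near the graph over $\operatorname{supp}\chi$, supported within distance $C/j$ of it, and with $|\nabla\beta_j|\le Cj$. Set $\theta_j=\beta_j\eta_je_3$.

The matrices $D\theta_j$ are uniformly bounded, and their supports have measure tending to zero. Hence $\|\theta_j\|_{H^1}\to0$. The map $id+t\theta_j$ replaces $\phi$ by $\phi+t\eta_j$, so it preserves $|\Omega|$.

*Step 2: variations of the state.* Pull the state problem back by $id+t\theta_j$. The volume coefficients become smooth functions of $tD\theta_j$. In the cylinder, $\mathsf b$ becomes
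$$
\mathsf b_t(u,\varphi)=\int\frac{(u\cdot N_t)(\varphi\cdot N_t)}{|N_t|}\,dx',\qquad N_t=N_0-t(\nabla\eta_j,0).
$$
The form and the load $\ell_t$ are $C^2$ in $t$, and therefore so is the state. With primes denoting derivatives at $t=0$,
$$
\mathcal B(Z',\cdot)=\ell'-\mathcal B'(Z,\cdot),\qquad
\mathcal B(Z'',\cdot)=\ell''-\mathcal B''(Z,\cdot)-2\mathcal B'(Z',\cdot).
$$

Let $j\to\infty$. The functionals $\ell'$, $\ell''$ and the volume parts of $\mathcal B'(Z,\cdot)$, $\mathcal B''(Z,\cdot)$ tend to zero in $\mathcal X'$, because their coefficients are bounded and have shrinking supports.

The density of $\mathsf b'(u,\cdot)$ is linear in $\nabla\eta_j$, so it tends weakly to zero in $L^2(\Sigma)$. Since the trace $V\to L^2(\Sigma)$ is compact, $\mathsf b'(u,\cdot)\to0$ in $V'$. The forms $\mathcal B'$ are uniformly bounded, and we conclude that
$$
Z'\to0\ \text{ in }\mathcal X,\qquad \mathcal B(Z'',\cdot)=-i\mathsf b''(u,\cdot)+o(1)\ \text{ in }\mathcal X'.
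$$
The Neumann problem has no boundary term, so the same argument gives $Z_N',Z_N''\to0$.

*Step 3: variations of the cost.* By Step 2 and (2),
$$
d^2J_D[\theta_j]=\tfrac12\mathsf b''(u_N,u_N)+o(1),\qquad
d^2J[\theta_j]=\int_\Omega Z_i\cdot Z_i''+o(1)=-\Re\,\mathsf b''(u,z)+o(1).
$$
The function $F(N)=(u\cdot N)(\varphi\cdot N)/|N|$ is homogeneous of degree one, so its Hessian annihilates $N$. For tangent $\xi$,
$$
\frac{d^2}{dt^2}F(n+t\xi)\Big|_{t=0}=2(u\cdot\xi)(\varphi\cdot\xi)-u_n\varphi_n|\xi|^2. \tag{4}
$$
Since $\sin^2(je\cdot x')$ tends weakly-$*$ to $\frac12$, we obtain $d^2\mathcal J[\theta_j]\to I/2<0$. ∎

### 3.2 Consequences for the two costs

*Proof of Theorem 2.2.* The tangent plane is two-dimensional, so it contains a unit vector $\xi$ orthogonal to $u_N$. For this vector, $Q_D(\xi)=-\frac12(u_N\cdot n)^2$. This is negative on a set of positive measure, and Proposition 3.1 applies. ∎

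For CCBM, put
$$
\mathsf m=\Re(u_nz_n)=u_{rn}z_{rn}-u_{in}z_{in}.
$$
At a local minimizer, choose a unit tangent vector $\xi$ orthogonal to $u_r$. Proposition 3.1 gives
$$
0\le\mathsf m+2(u_i\cdot\xi)(z_i\cdot\xi)\qquad\text{a.e. on }\Sigma. \tag{5}
$$
We combine this with the following estimate, proved in Appendix A.

**Lemma 3.2.** *If $\Sigma$ is $C^{2,1}$, then $\|u_i\|_{L^2(\Sigma)}\le C(\|u_i\|+\alpha^{-1}\|p_i\|)$, where $C$ depends only on $\Omega$.*

*Proof of Theorem 2.3.* Let $\alpha\ge1$ and let $\Omega$ be a local minimizer. Take $\Phi=Z_i$ in (2) and use (3). The real part reads
$$
2J=-\int_\Sigma(u_{rn}z_{rn}+u_{in}z_{in}).
$$
Adding the integral of (5) gives
$$
J\le\int_\Sigma\big(-u_{in}z_{in}+|u_{i\tau}||z_{i\tau}|\big)\le\|u_i\|_{L^2(\Sigma)}\|z_i\|_{L^2(\Sigma)} .
$$

Choose $\varphi_0\in V$ with $-\nabla\cdot\varphi_0=p_i$ and $\|\varphi_0\|_{H^1}\le C\|p_i\|$. Then $z-\varphi_0$ is divergence free. Testing (2) with $(\overline{z-\varphi_0},0)$ and taking real parts gives $\|z\|_{H^1}\le C\sqrt J$.

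Testing the second equation of (3) with $W_i$ then gives $\|z_i\|_{H^1}\le C\alpha^{-1}\sqrt J$. With Lemma 3.2 we obtain $J\le C\alpha^{-1}J$, where $C$ depends only on $\Omega$. Hence $J=0$ when $\alpha>\max(1,C)$. ∎

## 4 Examples

### 4.1 The spherical shell

Let $\Omega=\Omega_0$. Let $Y$ be a real spherical harmonic of degree $l$ and unit norm, and put $L=l(l+1)$. Denote by $Z^n$ and $Z^\tau$ the force-free Stokes flows with zero velocity on $\Gamma$ and with traction $Yn$ and $\nabla_SY$, respectively, on $S$.

Write the velocity of $Z^n$ on $S$ as $\lambda_lYn+b_l\nabla_SY$. By symmetry of $\mathcal B_0$, the normal velocity of $Z^\tau$ is $Lb_lY$. Put
$$
G_l=\|Z^n\|^2>0,\qquad E_l=\int_\Omega Z^n\cdot Z^\tau,\qquad
\gamma_l=\frac{G_l}{1+\lambda_l^2},\qquad \kappa_l=b_l\gamma_l\lambda_l-\frac{E_l}{L}.
$$
For $l=0$ we have $\lambda_0=0$, and we set $b_0=\kappa_0=0$.

Suppose that $u_{rn}=Y$. Then $Z_i=-Z^n$ by (3). By separation of variables, $z|_S$ is a combination of $Yn$ and $\nabla_SY$. Testing (2) with $Z^n$ and $Z^\tau$ gives
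$$
(1+i\lambda_l)\int_Sz_nY=-G_l,\qquad \int_Sz\cdot\nabla_SY+iLb_l\int_Sz_nY=-E_l .
$$
Now let $\rho=u_{rn}=\sum\rho_l$ be general, expanded by degree, and write $[m]\rho=\sum m_l\rho_l$ for a sequence $m$. By linearity,
$$
\begin{aligned}
u_{in}&=-[\lambda]\rho, & z_{rn}&=-[\gamma]\rho, & z_{in}&=[\lambda\gamma]\rho,\\
u_{i\tau}&=-\nabla_S[b]\rho, & z_{r\tau}&=\nabla_S[\kappa]\rho, & z_{i\tau}&=\nabla_S[b\gamma]\rho .
\end{aligned} \tag{6}
$$
In particular,
$$
\mathsf m=([\lambda]\rho)([\lambda\gamma]\rho)-\rho\,[\gamma]\rho. \tag{7}
$$
The facts we need about these sequences are proved in Appendix B.

**Lemma 4.1.**

*(a) $\lambda_1=\alpha_*(a)/\alpha$ and $b_1>0$.*

*(b) The four sequences $1,\lambda_l,\gamma_l,\lambda_l\gamma_l$, restricted to even $l\ge2$, are linearly independent. Moreover, $\kappa_l\ne0$ for all large $l$.*

*(c) There is $a_0>0$ such that, if $a\le a_0$ and $\alpha>\alpha_*(a)$, then*
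$$
Lb_l^2(\gamma_l-\gamma_1)^2<2\gamma_1\gamma_l(1-\lambda_l^2)\qquad\text{for all }l\ge0 .
$$

*Proof of Theorem 2.4(ii).* Let $\Omega_0$ be a local minimizer. In (5), use the inequality
$$
2(u_i\cdot\xi)(z_i\cdot\xi)\le\frac{1}{2\gamma_1}\,|\gamma_1u_{i\tau}+z_{i\tau}|^2 .
$$
Integrating over $S$ and using (6) and (7), we get
$$
0\le\sum_{l\ge0}\Big(\gamma_l(\lambda_l^2-1)+\frac{Lb_l^2(\gamma_l-\gamma_1)^2}{2\gamma_1}\Big)\|\rho_l\|^2 .
$$
Every coefficient is negative by Lemma 4.1(c). Hence $\rho=0$, and so $J=0$. ∎

### 4.2 Example in three dimensions

Assume that $\alpha<\alpha_*(a)$, so that $\lambda_1>1$. We first design the boundary values of the state and then find a force producing them. Write $\zeta=\omega_3$.

**Lemma 4.2.** *There is a polynomial $\rho(\zeta)$ with zero mean on $S$ such that the quantities (6) and (7) have the following properties at every point of $S$:*

1. *$\mathsf m>0$;*
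2. *either $z_{r\tau}\ne0$ or $\mathsf m+2u_{i\tau}\cdot z_{i\tau}>0$;*
3. *$z_i\ne0$.*

*Proof.* For $\rho=\zeta$ we have
$$
\mathsf m+2u_{i\tau}\cdot z_{i\tau}=\gamma_1\big[(\lambda_1^2-1)\zeta^2-2b_1^2(1-\zeta^2)\big].
$$
Fix $\zeta_0\in(0,1)$ such that this is positive for $|\zeta|\ge\zeta_0$. We perturb $\zeta$ by an even part and an odd part.

*The even part.* The Legendre polynomials $P_l$ of even degree do not vanish at $0$. By Lemma 4.1(b), there is a finite combination $\rho^e$ of those with $l\ge2$ such that, at $\zeta=0$,
$$
\rho^e=1,\qquad[\gamma]\rho^e=-\gamma_1,\qquad[\lambda]\rho^e=[\lambda\gamma]\rho^e=0 .
$$

*The odd part.* If $\kappa_1\ne0$, put $\rho^o=0$. Otherwise, choose an odd polynomial $\rho^o$ with
$$
\frac{d}{d\zeta}[\kappa](\rho^e+\rho^o)>0\qquad\text{on }[-\zeta_0,\zeta_0].
$$
This is possible because $\kappa_l\ne0$ for large $l$, and the $P_l'$ with $l$ odd and large span a dense subspace of the even continuous functions on $[-\zeta_0,\zeta_0]$.

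To check the density, recall that the $P_l'$ are the orthogonal polynomials for the weight $1-\zeta^2$ on $[-1,1]$. A measure annihilating all but finitely many of them therefore has a polynomial density. If it is supported in $[-\zeta_0,\zeta_0]$, it is zero.

*Conclusion.* Put $\rho=\zeta+s(\rho^e+\rho^o)$ with $s>0$ small. Uniformly on $S$,
$$
\begin{aligned}
\rho&=\zeta+s+O(s|\zeta|), & [\gamma]\rho&=\gamma_1(\zeta-s)+O(s|\zeta|),\\
[\lambda]\rho&=\lambda_1\zeta+O(s|\zeta|), & [\lambda\gamma]\rho&=\lambda_1\gamma_1\zeta+O(s|\zeta|).
\end{aligned}
$$
By (7),
$$
\mathsf m=\gamma_1\big[(\lambda_1^2-1)\zeta^2+s^2\big]+O\big(s(\zeta^2+s^2)\big)>0 .
$$
In property 2, the first alternative holds for $|\zeta|\le\zeta_0$ and the second for $|\zeta|\ge\zeta_0$. Finally, $z_i=\gamma_1(\lambda_1\zeta n+b_1\nabla_S\zeta)+O(s)$, which does not vanish. ∎

The next lemma, proved in Appendix A, supplies the real part of the state. By a *layer field* we mean a real smooth pair $(v,\pi)$, supported in $\{|r-1|<\delta\}$, with $\nabla\cdot v=0$.

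**Lemma 4.3.** *Let $d\in\{2,3\}$.*

*(a) A layer field can have any prescribed smooth velocity on $S$ of zero flux, together with any prescribed smooth purely normal traction.*

*(b) For $k\in\{1,2\}$ and smooth $\psi:S\to\mathbb R^d$, there is a layer field with*
$$
v=O(|r-1|^{k+1}),\qquad \sigma(v,\pi)=O(|r-1|^k),\qquad \sigma(v,\pi)\omega=(r-1)^k\psi+O(|r-1|^{k+1}).
$$

*Proof of Theorem 2.4(i).* *Step 1: the state and the force.* Take $\rho$ from Lemma 4.2, and let $Z_i$ and $W$ be the fields it determines. They are finite sums of separated solutions whose radial profiles solve linear differential equations on $r>0$. So they extend across $S$ and satisfy the same differential equations there.

By Lemma 4.3(a), choose a layer field $Z_r=(u_r,p_r)$ such that, on $S$,
$$
u_r=\rho n-K_1z_{r\tau},\qquad \sigma(Z_r)n=u_{in}n .
$$
Put $f=-\alpha\Delta u_r+\nabla p_r$. Then $Z=Z_r+iZ_i$ is the state on $\Omega_0$, and $W$ is its adjoint. Also $J(\Omega_0)>0$, because $\rho\ne0$.

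All tangential vectors in (6) are meridional. The eigenvalues of $Q$ are therefore
$$
\mathsf m\qquad\text{and}\qquad \mathsf m+2u_{i\tau}\cdot z_{i\tau}+2K_1|z_{r\tau}|^2 .
$$
By Lemma 4.2 and compactness, we can fix $K_1$ and $q_0>0$ so that $Q(\xi)\ge2q_0|\xi|^2$ on $S$.

*Step 2: a lower bound for the cost.* On the outer boundary of $\Omega_h$, the vector area element is $N\,d\omega$, where $N=(1+h)^2\omega-(1+h)\nabla_Sh$. Define the residuals
$$
\mathsf R=\sigma(Z)N+i\frac{(u\cdot N)N}{|N|},\qquad \mathsf S=\sigma(W)N+i\frac{(z\cdot N)N}{|N|}.
$$
Here and in the boundary integrals below, fields are evaluated at $(1+h)\omega$. Both residuals vanish when $h=0$.

Write the true state on $\Omega_h$ as $Z-\mathcal Y$, and let $y$ be the velocity of $\mathcal Y$. With $\mathcal B_h$ denoting the form on $\Omega_h$, Green's formula gives
$$
\mathcal B_h(\mathcal Y,\Phi)=\int_S\mathsf R\cdot\varphi,\qquad
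\mathcal B_h(W,\Phi)=\int_{\Omega_h}Z_i\cdot\Phi+\int_S\mathsf S\cdot\varphi .
$$
Take $\Phi=W$ in the first identity and $\Phi=\mathcal Y$ in the second. This yields
$$
\int_{\Omega_h}Z_i\cdot\mathcal Y=\int_S(\mathsf R\cdot z-\mathsf S\cdot y).
$$
Expanding $J(\Omega_h)=\frac12\|Z_i-\mathcal Y_i\|^2$ and dropping $\frac12\|\mathcal Y_i\|^2$, we find
$$
J(\Omega_h)\ge\mathcal F(h)-\Big|\int_S\mathsf S\cdot y\Big|,\qquad
\mathcal F(h)=\tfrac12\int_{\Omega_h}|Z_i|^2-\Im\int_S\mathsf R\cdot z. \tag{8}
$$

*Step 3: expansion.* Below, $o(\cdot)$ refers to the limit $\|h\|_{W^{1,\infty}}\to0$.

After a radial pull-back, $\mathcal B_h$ is close to $\mathcal B$ in operator norm. Hence $\|y\|_{H^{1/2}(S)}\le C\|\mathsf R\|_{H^{-1/2}(S)}$.

Each residual is a linear expression in $(h,\nabla_Sh)$ with smooth coefficients, plus $O(h^2+|\nabla_Sh|^2)$. Its $H^{-1/2}$ norm is thus at most $C\|h\|_{H^{1/2}}+o(\|h\|_{H^1})$. By interpolation,
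$$
\Big|\int_S\mathsf S\cdot y\Big|\le C\|h\|\,\|h\|_{H^1}+o(\|h\|_{H^1}^2). \tag{9}
$$
The constant $C$ depends on the residuals only through their linear parts.

Next, $\mathcal F(h)=J(\Omega_0)+\int_S\mathsf f(\omega,h,\nabla_Sh)$ with a smooth integrand satisfying $\mathsf f(\omega,0,0)=0$. The term $\sigma(Z)N$ is affine in $\nabla_Sh$. So, by (4), the Hessian of $\mathsf f$ in its last argument at $(\omega,0,0)$ is $Q$. Taylor's formula and an integration by parts give a smooth function $\mathsf g$ such that
$$
\mathcal F(h)\ge J(\Omega_0)+\int_S\mathsf g\,h+q_0\|\nabla_Sh\|^2-C\|h\|\,\|h\|_{H^1}-o(\|h\|_{H^1}^2). \tag{10}
$$

*Step 4: two corrections of the force.* Add to $Z_r$ a field from Lemma 4.3(b), and redefine $f$ accordingly. The added field has zero velocity and zero traction on $S$. It therefore leaves $Z_i$, $W$, $Q$ and $J(\Omega_0)$ unchanged. With $\mathcal E=O\big(|h|^k(|h|+|\nabla_Sh|)\big)$, it changes
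$$
\mathsf R\ \text{ by }\ h^k\psi+\mathcal E,\qquad \mathsf f\ \text{ by }\ -h^k\,z_i\cdot\psi+\mathcal E .
$$

First take $k=1$ and $\psi=\mathsf g\,z_i/|z_i|^2$, which is allowed because $z_i\ne0$. This removes the linear term from (10). Fix the resulting constants in (9) and (10).

Then take $k=2$ and $\psi=-K_2z_i/|z_i|^2$. The linear parts of the residuals do not change, and $\mathcal F$ increases by $K_2\|h\|^2+o(\|h\|_{H^1}^2)$. By (8)–(10),
$$
J(\Omega_h)-J(\Omega_0)\ge q_0\|\nabla_Sh\|^2+K_2\|h\|^2-C\|h\|\,\|h\|_{H^1}-o(\|h\|_{H^1}^2),
$$
with $C$ independent of $K_2$. Choosing $K_2$ large, and then $\varepsilon$ small, gives the quadratic growth.

*Step 5: exact solutions.* So far $f$ is supported in the layer. Add $\nabla\Pi_0$ to it, where $\Pi_0$ is smooth and radial, vanishes near $S$, and has gradient $-10x$ outside the layer. For small $h$ this changes only the real pressure on $\Omega_h$, so the cost is unchanged. For $a<R\le1-\delta$, the pair $u=0$, $p=5(R^2-|x|^2)$ solves (1) on the shell of outer radius $R$. ∎

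### 4.3 Example in two dimensions

*Proof of Proposition 2.5.* Use polar coordinates $(r,\vartheta)$. Let $W=(z,q)$ be the real force-free Stokes flow with $z=0$ on $\Gamma$ and traction $\cos\vartheta\,n$ on $S$. Its stream function is $F(r)\sin\vartheta$, with $F\in\operatorname{span}\{r^3,r,r\log r,r^{-1}\}$. Thus $W$ extends across $S$, and
$$
z=F(1)\cos\vartheta\,n-F'(1)\sin\vartheta\,e_\vartheta\quad\text{on }S,\qquad F(a)=F'(a)=F''(1)=0 .
$$
The energy identity gives $F(1)>0$.

We claim that $F'(1)\ne0$, so that $z$ has no zero on $S$. The function $F'$ lies in $\operatorname{span}\{r^2,r^{-2},1,\log r\}$, so it has at most three positive zeros counted with multiplicity. If $F'(1)=0$, these are $a$ and a double zero at $1$. Then $F'>0$ on $(a,1)$ and $F'''(1)\ge0$. The angular momentum equation gives $q=\alpha(F'''(1)+2F(1))\cos\vartheta$ on $S$. The normal traction is then $-\alpha(F'''(1)+3F(1))\cos\vartheta$, which has the wrong sign. This proves the claim.

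By Lemma 4.3(a), choose a layer field $Z=(u,p)$ with zero traction and with $u=\cos\vartheta\,n+e_\vartheta$ on $S$. It is the Neumann state for the force $f=-\alpha\Delta u+\nabla p$. We have $J_D(\Omega_0)>0$ and $Q_D(\xi)\ge\frac12|\xi|^2$.

Now put
$$
N=(1+h)\omega-\nabla_Sh,\qquad \mathsf R=\sigma(Z)N,\qquad \mathsf S=\sigma(W)N-\frac{(u\cdot N)N}{|N|}.
$$
Both residuals vanish when $h=0$. The computation of Step 2, with $\mathcal B_0$ in place of $\mathcal B$, gives (8) for $J_D$ with
$$
\mathcal F(h)=\int_S\Big(\frac{(u\cdot N)^2}{2|N|}-\mathsf R\cdot z\Big).
$$
Steps 3–5 apply with $Q_D$ and $z$ in place of $Q$ and $z_i$. The corrections in Step 4 now also change $\mathsf S$ and the first term of $\mathcal F$. These changes are $O(|h|^{k+1})$ pointwise and do not affect the argument. ∎

## 5 Conclusions and future work

In three dimensions, the Hessian of $J_D$ is unbounded below, relative to the $H^1$ metric used in [1], at every shape that is not a solution. For CCBM, the term $\mathsf m$ can instead oppose wrinkling: for a single harmonic it equals $\gamma_l(\lambda_l^2-1)Y^2$. This is consistent with the dents and the smoothing reported in [1], although nothing is proved here about the discrete algorithms. The same term is what permits false minimizers.

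The force in Theorem 2.4(i) is constructed for the purpose, and it remains open whether the unmodified force $-10x$ admits false local minimizers. The exact threshold for larger cores is also open, as is the borderline case $\alpha=\alpha_*(a)$.

## Appendix A. Proofs of auxiliary lemmas

*Proof of Lemma 3.2.* Put $v=u_i$, $\pi=p_i/\alpha$ and $M=\|v\|+\|\pi\|$. Near $\Sigma$, let $\nu$ be the gradient of the signed distance. Then $\nu\in C^{1,1}$, $|\nu|=1$, $\partial_\nu\nu=0$, and $\nu=n$ on $\Sigma$. Let $\chi$ be a cutoff equal to $1$ near $\Sigma$, supported in this neighborhood and away from $\Gamma$.

Write $v=w+s\nu$ with $w\cdot\nu=0$. The field $\chi^2w$ is tangent to $\Sigma$, so (3) gives
$$
\int_\Omega\nabla v:\nabla(\chi^2w)=\int_\Omega\pi\,\nabla\cdot(\chi^2w).
$$
For each $j$,
$$
\partial_jv\cdot w=\partial_jw\cdot w+s\,\partial_j\nu\cdot w,\qquad
\partial_jv\cdot\partial_jw=|\partial_jw|^2+s\,\partial_j\nu\cdot\partial_jw-\partial_js\,(\partial_j\nu\cdot w).
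$$
Integrate the last term by parts. There is no boundary term because $\partial_\nu\nu=0$. It follows that $\|\chi\nabla w\|^2\le CM(\|\chi\nabla w\|+M)$, and so $\|\chi\nabla w\|\le CM$.

Incompressibility gives $\partial_\nu s=-\nabla\cdot w-s\,\nabla\cdot\nu$. Hence $\|\chi\,\partial_\nu v\|\le CM$, and
$$
\int_\Sigma|v|^2=\int_\Omega\nabla\cdot(\chi^2|v|^2\nu)\le CM^2. \qquad∎
$$

*Proof of Lemma 4.3.* For a smooth tangential field $T(r,\omega)$ supported in the layer, put
$$
U=-r^{1-d}\int_a^rs^{d-2}\operatorname{div}_ST(s,\omega)\,ds,\qquad v=U\omega+T .
$$
Then $\nabla\cdot v=0$, and $\sigma(v,\pi)\omega=(\alpha\partial_rU-\pi)\omega+\alpha\partial_rT$.

Add to $T$ a term $\beta(r)\nabla_S\phi$, with $\beta$ supported in $(1-\delta,1)$. Solving a Poisson equation for $\phi$, we can give $U(1,\cdot)$ any value of zero mean. A similar term supported in $(1,1+\delta)$ makes $U$ vanish beyond the layer. Neither term changes $T$ near $r=1$.

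For (a), take $T$ independent of $r$ near $r=1$, and choose $\pi|_S$ to obtain the required traction. For (b), take $U(1,\cdot)=0$ and, near $r=1$,
$$
T=\frac{(r-1)^{k+1}}{\alpha(k+1)}\psi_\tau,\qquad \pi=-(r-1)^k\psi_n .
$$
Then $U=O(|r-1|^{k+2})$, and the claims follow. ∎

## Appendix B. Computations on the shell

This appendix proves Lemma 4.1. We compute with $\alpha=1$. For general $\alpha$, the velocities of $Z^n$ and $Z^\tau$ are divided by $\alpha$, and the pressures are unchanged.

For $l\ge1$, Lamb's solution [12] gives the velocity $U(r)Y\omega+T(r)\nabla_SY$ and the pressure $\Pi(r)Y$, where
$$
U=A_1r^{l+1}+A_2r^{l-1}+A_3r^{-l}+A_4r^{-l-2},\qquad LT=rU'+2U,
$$
$$
\Pi=\tfrac{4l+6}{l}A_1r^l+\tfrac{4l-2}{l+1}A_3r^{-l-1}.
$$
The traction is $(U'-\Pi)Yn+T'\nabla_SY$. The no-slip condition at $r=a$ reads
$$
A_3=-\tfrac12a^{2l-1}\big[(2l+3)a^2A_1+(2l+1)A_2\big],\qquad
A_4=\tfrac12a^{2l+1}\big[(2l+1)a^2A_1+(2l-1)A_2\big]. \tag{11}
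$$

**Degree one and proof of (a).** For $Z^n$,
$$
U=A_1\Big(r^2-\tfrac53a^2+\tfrac23a^5r^{-3}\Big)+A_3\Big(r^{-1}-\tfrac{2}{3a}-\tfrac13a^2r^{-3}\Big),\qquad \Pi=10A_1r+A_3r^{-2}.
$$
The traction conditions give $A_3=-\frac13$ and $A_1=-\frac{1+a^2}{6(4+a^5)}$. Therefore
$$
U(1)=\alpha_*(a),\qquad U'(1)=\frac{3-5a^2+2a^5}{3(4+a^5)}>0 .
$$
Since $T(1)=U(1)+\frac12U'(1)$, this proves (a).

For $a\le\frac12$, these formulas show that $\alpha_*(a)$ and the squared $L^2$ norm of the pressure are comparable to $1/a$. The squared $L^2$ norm of the velocity is $O(a^{-2})$.

**Degrees $l\ge2$ without a core.** Put $a=A_3=A_4=0$. For $Z^n$,
$$
U=\frac{l\,[(l+3)r^{l-1}-(l-1)r^{l+1}]}{6(l^2-1)},\qquad \Pi=-\frac{2l+3}{3(l+1)}\,r^l .
$$
For $Z^\tau$,
$$
A_1=\frac{l^2}{6(l+1)},\qquad A_2=-\frac{l^2-3l-6}{l(l-1)}A_1,\qquad \Pi=\frac{l(2l+3)}{3(l+1)}\,r^l .
$$
Restoring $\alpha$, we obtain the coreless values
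$$
\lambda(l)=\frac{2l}{3\alpha(l^2-1)},\qquad b(l)=\frac{l+3}{3\alpha(l+1)(l^2-1)},
$$
$$
G(l)=\frac{2l+3}{9(l+1)^2}+\frac{v(l)}{\alpha^2},\qquad E(l)=-\frac{l(2l+3)}{9(l+1)^2}+\frac{O(l^{-1})}{\alpha^2}.
$$
Here $v(l)=\int_0^1\big(U^2+(rU'+2U)^2/L\big)r^2\,dr$ is computed from $Z^n$. It is a rational function of $l$. It vanishes at $l=0$, because $U$ carries a factor $l$.

The Cartesian components of the velocity involve only harmonics of degrees $l\pm1$. The energy identity therefore gives $l(l-1)v(l)\le U(1)$, so $v(l)=O(l^{-3})$. The velocity of $Z^\tau$ has squared norm $O(l)$, and the Cauchy–Schwarz inequality gives the remainder in $E(l)$.

**Effect of the core.** By (11), the core perturbs the $2\times2$ traction system for $(A_1,A_2)$ by $a^{2l-1}$ times a polynomially bounded factor. The inverse of the unperturbed system is polynomially bounded for $l\ge2$. In $L^2(\Omega_0)$, the terms containing $A_3$ and $A_4$ are bounded by $a^{l-1}(|A_1|+|A_2|)$ times a polynomial in $l$. So is the part of the coreless solution lying in $\{r<a\}$.

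Hence there is an absolute constant $K$ with the following property. If $l\ge2$ and $Kl^Ka^{l-1}\le1$, then the boundary values, and the $L^2$ products of velocities and of pressures, differ from their coreless values by at most $Kl^Ka^{l-1}$.

**Proof of (b).** Fix $a$ and $\alpha$. The errors just described are exponentially small in $l$. A linear relation among the four sequences therefore implies an identity of rational functions
$$
k_1+k_2\lambda(l)+k_3\gamma(l)+k_4\lambda(l)\gamma(l)\equiv0,\qquad \gamma=\frac{G}{1+\lambda^2}.
$$
We have $\lambda(\infty)=\gamma(\infty)=\lambda(0)=0$ and $\gamma(0)=\frac13$. Evaluating at $\infty$ gives $k_1=0$, and evaluating at $0$ gives $k_3=0$. Since $\gamma$ is not constant, $k_2=k_4=0$.

Also, $L\kappa_l=Lb_l\gamma_l\lambda_l-E_l\to\frac29$, so $\kappa_l\ne0$ for large $l$.

**Proof of (c).** For $l=0$ and $l=1$, the left side vanishes and the right side is positive.

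For the other degrees, note that $\sup_{l\ge2}l^{K+2}a^{l-1}\to0$ as $a\to0$. So for small $a$ and $\alpha>\alpha_*(a)\ge c/a$, the formulas above give, with absolute constants and for all $l\ge2$,
$$
\lambda_l\le\frac{Ca}{l},\qquad Lb_l^2\le\frac{Ca^2}{l^2},\qquad \frac cl\le\gamma_l\le\frac Cl,\qquad \frac ca\le\gamma_1\le\frac Ca .
$$
In particular $\gamma_l\le\gamma_1$ when $a$ is small. The left side of (c) is then at most $Ca\gamma_1/l^2$, and the right side is at least $c\gamma_1/l$. This proves (c) for sufficiently small $a_0$. ∎
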